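# A Short Proof of the Optimality of Posterior Sampling for Policy Identification in Tabular Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PIPS, the posterior sampling algorithm of Kone and Jamieson (2026) for best policy identification in episodic tabular Markov decision processes. Their main result is that PIPS attains the optimal posterior contraction rate and the optimal asymptotic sample complexity. We give a short, self-contained proof of both statements for the same algorithm. They follow from one bound on the tempered posterior mass of the alternative set. The proof uses no optimism, no perturbed MDPs and no Dirichlet tail bounds. It covers the whole stated range of exponents and removes one of the constraints on them.

## 1 INTRODUCTION

In episodic reinforcement learning, an agent learns about an unknown Markov decision process (MDP) $M$ from the trajectories it generates. In best policy identification, the rewards collected along the way do not count. The agent explores, decides when to stop, and must then name the optimal policy with probability at least $1-\delta$.

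As $\delta\to0$, this takes at least about $\Gamma_M^{-1}\log(1/\delta)$ episodes on average. Here $\Gamma_M$ is the value of a game between an exploration policy and an alternative MDP with a different optimal policy. The alternatives form a non-convex set, so the game is hard to solve directly. Kone and Jamieson (2026), cited below as KJ, proposed PIPS, which draws alternatives from a tempered posterior instead. Their main result has two parts: the posterior probability of error decays at rate $\Gamma_M$ (KJ, Theorem 3), and the stopping time matches the lower bound (KJ, Theorem 4).

Their proof fills Appendices D–K and uses more than thirty auxiliary statements. We know of no other proof. In this work we derive both parts from five lemmas.

### 1.1 Related Work

Garivier and Kaufmann (2016) established the max–min complexity of best arm identification, and Al Marjani and Proutiere (2021) carried this approach to MDPs. Degenne et al. (2019) reach the value of such a game by letting two no-regret learners play it. Like KJ, we follow this two-player scheme.

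**Posterior Sampling Methods.** Russo (2016) introduced top-two sampling and computed the decay rate of the posterior mass of open sets. Our Lemma 8 is a version of his Proposition 5. The closest precursor of PIPS is the linear bandit algorithm of Li et al. (2024), who analyze a tempered posterior conditioned on the alternatives as exponential weights. The stopping rule comes from Kone et al. (2025).

**Borrowed Techniques.** Running one learner per state goes back to Even-Dar et al. (2009). Identity (C.4) is the extended value difference lemma of Shani et al. (2020), written with perturbed rewards as in Zanette and Wainwright (2022). Absorbing errors proportional to the comparator's total is familiar from small-loss bounds (Cesa-Bianchi and Lugosi, 2006). Lemma 5 adapts the known-state argument of Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Tempered Bayes as exponential weights for the log-loss appears in Grünwald (2012). We treat decreasing learning rates as de Rooij et al. (2014) do, following Kalnishkan and Vyugin. The normalizing constant is bounded by the prior mass argument of Schwartz (1965).

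### 1.2 Main Contributions

The algorithm and the two guarantees are due to KJ. Our contribution is the proof, which is shorter for three reasons.

- *No geometry of the alternative set.* KJ compare the exponential weights potential with the best alternative, using perturbed MDPs and volume estimates. They then return to posterior mass through Gaussian and Dirichlet tail bounds. But the potential already measures the mass that the stopping rule tests. We bound it directly, with the exact log-likelihood as the loss. Passing to the untempered posterior needs only that the alternative set is open.
- *One bound for the estimation errors.* The bonuses and estimation errors are a vanishing fraction of the size of the exploration rewards. The total size of these rewards is at most a constant times the best total in hindsight. This replaces the optimism argument and the term-by-term error rates.
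- *Coverage by counting.* A counting argument replaces the regret analysis of forced exploration.

## 2 PROBLEM FORMULATION

Consider $S$ states, $A\ge2$ actions and horizon $H$. All episodes begin at $s_{\rm init}$. We discard the other states at stage 1, since they affect neither trajectories nor returns. Let $\mathcal X$ be the set of remaining triples $x=(s,a,h)$.

A model is a pair $\lambda=(\theta,\Phi)$ in $\mathbf M=(0,1)^{\mathcal X}\times\triangle^{\mathcal X}$, where $\triangle$ is the simplex over states. At $x$, it produces a reward from $\mathcal N(\theta(x),1)$ and an independent next state from $\Phi(\cdot|x)$. The true model is $M=(\mu,p)$.

**Learning Problem.** Let $\Pi^\star(\lambda)$ be the set of Markov policies that maximize the expected return from $s_{\rm init}$ in $\lambda$. Let $w^\pi(x)$ be the probability that $\pi$ visits $x$ in $M$. The vectors $w^\pi$ form the polytope $\Omega_M$ given by the flow equations, and each has coordinates summing to $H$. We make the assumption of KJ.

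**Assumption 1.** *The set $\Pi^\star(M)$ consists of one policy $\pi^\star$.*

It has two consequences.

- **(P1)** $\pi^\star$ is the only optimal policy of every model close enough to $M$. Indeed, every policy is a mixture of the finitely many deterministic ones, whose returns are continuous in the model.
- **(P2)** The uniform policy visits every $x\in\mathcal X$ with positive probability. Indeed, changing $\pi^\star$ at an unreachable state would give a second optimal policy.

**Empirical MDP.** Episode $t$ visits the triples $x_h^t=(s^t_h,a^t_h,h)$ and yields rewards $R_h^t$. The $\sigma$-field $\mathcal H_t$ contains everything drawn or observed in the first $t$ episodes. The visit counts $n_t(x)$ and the empirical model $\hat M_t=(\hat\mu_t,\hat p_t)$ use episodes $1,\dots,t-1$. At unvisited triples, $\hat p_t$ is uniform and $\hat\mu_t$ is a fixed number in $(0,1)$.

For $M'=(\mu',p')$ with real means and $K\in(0,\infty]$, define the clipped divergence
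$$D^K_x(M',\lambda)=\frac{(\mu'(x)-\theta(x))^2}{2}+\sum_{s'}p'(s'|x)\log\frac{p'(s'|x)}{\max\{\Phi(s'|x),e^{-K}\}}.$$
We view it as a vector indexed by $x$, and write $D(\lambda)=D^\infty(M,\lambda)\ge0$.

**Prior and Posterior.** The prior $m$ is the uniform probability measure on $\mathbf M$. Set
$$\ell_t(\lambda)=\sum_{h=1}^H\Big[\frac{(R^t_h-\theta(x_h^t))^2}{2}+\log\frac1{\Phi(s^t_{h+1}|x^t_h)}\Big],\qquad L_t=\sum_{k<t}\ell_k .$$
The log-likelihood ratio is
$$\Upsilon_t(\lambda)=L_t(\lambda)-L_t(\hat M_t)=\langle n_t,D^\infty(\hat M_t,\lambda)\rangle\ge0. \tag{1}$$
The tempered posterior $\nu_t^\eta$ has $m$-density proportional to $e^{-\eta L_t}$, or equivalently to $e^{-\eta\Upsilon_t}$. This is the product of truncated normal and Dirichlet laws that KJ call the inflated posterior. The ordinary posterior is $\nu_t=\nu_t^1$.

**The Optimal Rate.** Let $\mathbf M^+$ be the set of models with $p(\cdot|x)\ll\Phi(\cdot|x)$ for all $x$. It is open in $\mathbf M$, it has full prior mass, and $D$ is finite and continuous on it. Define
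$$\mathrm{Alt}=\{\lambda\in\mathbf M^+:\pi^\star\notin\Pi^\star(\lambda)\},\qquad G(w)=\inf_{\lambda\in\mathrm{Alt}}\langle w,D(\lambda)\rangle,\qquad \Gamma_M=\max_{w\in\Omega_M}G(w).$$
The set $\mathrm{Alt}$ is nonempty. It is open because membership means that some policy is strictly better than $\pi^\star$. The maximum exists because $G$ is upper semicontinuous. By (P1), (P2) and Pinsker's inequality, $0<\Gamma_M<\infty$.

Every algorithm with error probability at most $\delta$ needs at least $\Gamma_M^{-1}\log\frac1{2.4\delta}$ episodes in expectation (KJ, Theorem 1). We do not use this fact.

## 3 THE POSTERIOR SAMPLING ALGORITHM

We recall PIPS, following the displayed equations of KJ. Its parameters are $\gamma$, $\alpha$ and a positive sequence $(\eta_t)$.

For a value function $V$ with $V(\cdot,H+1)=0$ and for $x=(s,a,h)$, write $pV(x)=\sum_{s'}p(s'|x)V(s',h+1)$. The bonuses are
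$$b_t(x;V,g)=\sqrt{2z_t(x)\operatorname{Var}_{\hat p_t(\cdot|x)}[V(\cdot,h+1)]}+\tfrac23\,g\,z_t(x),\qquad z_t(x)=\frac{\beta^p(n_t(x),t^{-3})}{\max\{1,n_t(x)\}},$$
where $\beta^p$ is a logarithmic confidence threshold. We use only that $c\le\beta^p(n,t^{-3})\le C\log(2t)$ for $n\le t$, with constants $c,C>0$.

**Algorithm 1 (PIPS).** In episode $t$, with current exploration policy $\pi_t$:

1. *Leader.* Compute an optimal policy $\hat\pi_t$ of $\hat M_t$, with a fixed rule for ties.
2. *Challenger.* Draw $\widetilde M_{t,1},\widetilde M_{t,2},\dots$ independently from $\nu_t^{\eta_t}$. Let $J_t$ be the first $k$ with $\hat\pi_t\notin\Pi^\star(\widetilde M_{t,k})$, and set $\widetilde M_t=\widetilde M_{t,J_t}$.
3. *Forced policy.* Draw a target $\tilde x_t$ uniformly among all $SAH$ triples. Let $c_t$ be greedy in the backward recursion
$$U(s,h)=\max_a\{f_t+\hat p_tU\}(s,a,h),\qquad f_t(x)=\mathbf 1(x=\tilde x_t)+\min\{1,b_t(x;U,1)\}.$$
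4. *Rollout.* Play $c_t$ with probability $t^{-\gamma}$, and $\pi_t$ otherwise.
5. *Update.* With $r_t=D^{t^\alpha}(\hat M_t,\widetilde M_t)$, compute
$$\begin{aligned}\bar Q_t(x)&=r_t(x)+\hat p_t\bar V_t(x)+b_t\big(x;\bar V_t,\max_{s'}\bar V_t(s',h+1)\big),\\ \bar V_t(s,h)&=\sum_a\pi_t(a|s,h)\,\bar Q_t(s,a,h).\end{aligned}\tag{2}$$
For each $(s,h)$, an online learner receives the gains $\bar Q_t(s,\cdot,h)$ and returns $\pi_{t+1}(\cdot|s,h)$.

The models in which a given policy is suboptimal form a nonempty open set, so $J_t$ is almost surely finite.

**Online Learners.** KJ use AdaHedge. If its first $T$ gain vectors lie in $[-\sigma,\sigma]^A$, its regret against every action is at most
$$2\sigma\big(\sqrt{T\log A}+\tfrac43\log A+2\big)=O(\sigma\sqrt T). \tag{3}$$
It needs to know neither $\sigma$ nor $T$ (de Rooij et al., 2014, Theorem 6 and invariance under affine rescaling). Any learner with regret $O(\sigma\sqrt T)$ would do.

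**Stopping Rule.** Given a budget $B(t,\delta)$, PIPS stops when that many draws contain no challenger:
$$\tau_\delta=\inf\{t\ge1:J_t>B(t,\delta)\}.$$
The sampling rule does not depend on $\delta$, so all the $\tau_\delta$ are defined on one infinite run.

## 4 MAIN THEORETICAL RESULTS

Throughout, Assumption 1 holds and the parameters satisfy
$$\gamma\in(0,1),\qquad\alpha\in(0,\tfrac12),\qquad(\eta_t)\text{ non-increasing},\qquad t^{2\alpha}\eta_t\to0,\qquad\frac{t\eta_t}{\log t}\to\infty. \tag{4}$$
This includes $\eta_t\propto t^{-\varsigma}$ for every $\varsigma\in(2\alpha,1)$.

**Theorem 1 (Posterior contraction).** *Under PIPS, with probability one,*
$$\lim_{t\to\infty}-\frac1t\log\nu_t\big(\{\lambda:\pi^\star\notin\Pi^\star(\lambda)\}\big)=\Gamma_M .$$
*Under any adaptive algorithm, the corresponding limit superior is at most $\Gamma_M$ with probability one.*

**Theorem 2 (Sample complexity).** *Suppose that for every $\varepsilon>0$ and all sufficiently small $\delta$,*
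$$\log B(t,\delta)\le\eta_t\big((1+\varepsilon)\log\tfrac1\delta+\varepsilon t\big)\quad\text{for all }t\ge1. \tag{5}$$
*Then PIPS satisfies*
$$\mathbb E[\tau_\delta]\le\Gamma_M^{-1}\log\tfrac1\delta+o\big(\log\tfrac1\delta\big)\qquad\text{and}\qquad\Pr\Big(\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le\Gamma_M^{-1}\Big)=1 .$$

**Relation to the Original Statements.** These are Theorems 3 and 4 of KJ, together with their converse (Theorem 2). Their condition $\alpha<\gamma$ is not needed. Moreover, their Appendix G has a remainder $T^{\alpha+(1+\gamma)/2}\sqrt{\log T}$, which is $o(T)$ only when $2\alpha+\gamma<1$. Our proof has no such restriction.

Two of their hypotheses have to be made precise.

- They write $\eta_t=O(t^{-\varsigma})$, and their proof takes $\eta_t\propto t^{-\varsigma}$. Condition (4) contains that case.
- They write $\limsup_{\delta\to0}\log B(t,\delta)/(\eta_t\log\frac1\delta)\le1$ without quantifying $t$. Condition (5) holds when this is uniform in $t$. It also holds for the budget that they prescribe.

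Appendix G checks that budget. It also shows that the theorems are false if $\eta_t$ may decay arbitrarily fast, or if the condition on $B$ is imposed only for each fixed $t$.

**The Key Estimate.** The guarantees for PIPS both come from the following bound, in which $o(1)$ is deterministic.

**Proposition 3.** *With probability $1-O(T^{-2})$,*
$$\hat\pi_T=\pi^\star\qquad\text{and}\qquad\nu_T^{\eta_T}(\mathrm{Alt})\le\exp\{-\eta_TT(\Gamma_M-o(1))\}.$$

Appendix C shows that the exploration policies gather information against the challengers at rate at least $\Gamma_M$. Appendix D shows that the tempered posterior loses mass on $\mathrm{Alt}$ at least that fast, which proves the proposition. Appendices E and F deduce the theorems.

## 5 DISCUSSION AND OPEN PROBLEMS

The proof never computes or approximates a best alternative, so the non-convexity of $\mathrm{Alt}$ plays no role. It also shows that every limit point of $n_t/t$ is an optimal allocation.

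As in KJ, Theorem 2 bounds the stopping time and does not assert $\delta$-correctness. Calibrating $B$ for correctness is a separate claim (KJ, Lemma 5), which we neither use nor reprove. The results are asymptotic, and our lower-order terms depend on the smallest positive transition probability. Sharp bounds for moderate $\delta$ and the identification of near-optimal policies are not addressed here.

## A NOTATION AND A RELATIVE ERROR BOUND

The constants $c,C>0$ depend only on $M$ and the parameters, and may change from line to line. In Appendices B–D, $T$ exceeds a deterministic constant, and all $o(\cdot)$ terms are deterministic and uniform in $t$, $x$ and $\lambda$. A time $t\le T$ is *early* if $t\le\sqrt T$, and *late* otherwise.

We write $\|\cdot\|$ for the maximum norm and $p_{\min}$ for the smallest positive entry of $p$. Set
$$\mathrm{err}_x(M')=|\mu'(x)-\mu(x)|+\|p'(\cdot|x)-p(\cdot|x)\|_1,$$
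$$w_t(x)=\Pr(\text{episode }t\text{ visits }x\mid\mathcal H_{t-1}),\qquad d_t=D^{t^\alpha}(M,\widetilde M_t).$$
Thus $w_t\in\Omega_M$, and $d_t$ is the reward $r_t$ with the true model in place of the empirical one. We ignore null sets. In particular $\widetilde M_t\in\mathbf M^+$, and $\hat p_t(\cdot|x)\ll p(\cdot|x)$ once $x$ has been visited.

With $\varphi(s')=\min\{K,-\log\Phi(s'|x)\}\ge0$ and $\mathrm{Ent}$ the entropy,
$$D_x^K(M',\lambda)=\tfrac12(\mu'(x)-\theta(x))^2-\mathrm{Ent}(p'(\cdot|x))+\sum_{s'}p'(s'|x)\varphi(s'). \tag{A.1}$$
In particular, $-\log S\le d_t(x)\le\frac12+t^\alpha$.

**Lemma 4 (Relative error).** *There is a function $\omega$, with $\omega(e)\to0$ as $e\to0$, such that the following holds. If $p'(\cdot|x)\ll p(\cdot|x)$ and $\mathrm{err}_x(M')\le e$, then for all $K\in(0,\infty]$ and $\lambda\in\mathbf M^+$,*
$$|D^K_x(M',\lambda)-D^K_x(M,\lambda)|\le\omega(e)\,\big(1+|D_x^K(M,\lambda)|\big).$$

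*Proof.* The first two terms of (A.1) are continuous in $M'$ at $M$, uniformly in $\lambda$. By absolute continuity, $|p'(s'|x)-p(s'|x)|\le(e/p_{\min})\,p(s'|x)$ for all $s'$. So the third term changes by at most
$$\frac e{p_{\min}}\sum_{s'}p(s'|x)\varphi(s')\le\frac e{p_{\min}}\big(D_x^K(M,\lambda)+\log S\big).\qquad\square$$

## B COVERAGE AND MODEL ESTIMATION

In this section we show that forced exploration makes the estimates accurate at all late times.

**Lemma 5 (Coverage).** *Let $N=\lceil T^{(1-\gamma)/4}\rceil$. There is an event $\mathcal E_T$ of probability $1-O(T^{-2})$ on which, for all $x\in\mathcal X$:*

*(a) $\mathrm{err}_x(\hat M_t)\le C\sqrt{\log T/\max\{1,n_t(x)\}}$ for all $t\le T$;*

*(b) $n_t(x)\ge N$ for all late $t$.*

*Proof.* The successive observations at each triple can be drawn in advance as an i.i.d. sequence. The Gaussian tail bound and Hoeffding's inequality then give (a), by a union bound over triples, next states and sample sizes up to $T$.

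For (b), call $x$ *rare* at time $t$ if $n_t(x)<N$. Fix an early $t$. Suppose that the inequalities (a) hold at time $t$ and that the target $\tilde x_t$ is rare. The policy $c_t$ is optimal in the MDP $(f_t,\hat p_t)$, where the total reward of an episode lies in $[0,H+1]$. We bound its value $v=U(s_{\rm init},1)$ from both sides.

By (P2), there is a path from $s_{\rm init}$ to the target whose transitions each have $p$-probability at least $p_{\min}$. Let $y$ be the first triple on it that is the target, or whose next transition on the path has $\hat p_t$-probability below $p_{\min}/2$. In the first case $f_t(y)\ge1$. In the second, (a) forces $n_t(y)\le C\log T$, so $f_t(y)\ge\min\{1,\frac23z_t(y)\}\ge c/\log T$. Playing the actions of the path reaches $y$ under $\hat p_t$ with probability at least $(p_{\min}/2)^H$. Hence $v\ge c/\log T$.

Let $u$ and $\hat u$ be the probabilities that $c_t$ visits a rare triple under $p$ and under $\hat p_t$. At a triple $x$ that is not rare, both $f_t(x)$ and $\mathrm{err}_x(\hat M_t)$ are at most $C\sqrt{\log T/N}$. Therefore
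$$v\le(H+1)\hat u+C\sqrt{\log T/N},\qquad|\hat u-u|\le C\sqrt{\log T/N}.$$
The second bound comes from coupling the two trajectories until the first rare triple. It follows that $u\ge c/\log T$.

A given triple is the target of a forced episode with probability $t^{-\gamma}/(SAH)$. So if (a) holds at an early time $t$ and some triple is rare, episode $t$ visits a rare triple with conditional probability at least $u_T=cT^{-\gamma/2}/\log T$. Let $I_t$ indicate that it does so, or that one of these two conditions fails. Then $\mathbb E[e^{-I_t}\mid\mathcal H_{t-1}]\le e^{-u_T/2}$.

At most $|\mathcal X|N$ episodes can visit a triple that is rare at the time. So if (a) holds and (b) fails, then $\sum_{t\le\sqrt T}I_t\le|\mathcal X|N$. By Markov's inequality, this has probability at most
$$\exp\big(|\mathcal X|N-u_T\lfloor\sqrt T\rfloor/2\big)=O(T^{-2}),$$
since $u_T\sqrt T$ is of order $N^2/\log T$. $\square$

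Together with (P1), the lemma shows that on $\mathcal E_T$, for all late $t$,
$$\max_x\mathrm{err}_x(\hat M_t)=o(1),\qquad\|z_t\|=o(1),\qquad\hat p_t\ll p,\qquad\hat\pi_t=\pi^\star. \tag{B.1}$$

## C INFORMATION GATHERED BY THE ONLINE LEARNERS

In this section we bound from below the information collected against the challengers. The argument is deterministic on $\mathcal E_T$.

**Lemma 6 (Exploration).** *On $\mathcal E_T$, $\ \sum_{t<T}\langle w_t,d_t\rangle\ge T\Gamma_M-o(T)$.*

*Proof.* Let $W=\max_{w\in\Omega_M}\sum_{t<T}\langle w,d_t\rangle$ be the best total in hindsight.

**Step 1: $W$ is large.** Fix a maximizer $w^\star$ of $G$ and a late $t$. By (B.1), $\widetilde M_t=(\theta_t,\Phi_t)$ lies in $\mathrm{Alt}$. If $\Phi_t(s'|x)\ge e^{-t^\alpha}$ whenever $w^\star(x)p(s'|x)>0$, then $\langle w^\star,d_t\rangle=\langle w^\star,D(\widetilde M_t)\rangle\ge\Gamma_M$. Otherwise (A.1) gives $\langle w^\star,d_t\rangle\ge ct^\alpha-H\log S\ge\Gamma_M$. Each early term is at least $-H\log S$. Hence
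$$W\ge T\Gamma_M-O(\sqrt T). \tag{C.1}$$

**Step 2: $W$ controls the size of the rewards.** Let $w^{\rm u}$ be the visitation vector of the uniform policy. Its entries are positive by (P2), and $d_t+\log S\ge0$. So $1+\|d_t\|\le C\langle w^{\rm u},d_t+1+\log S\rangle$. Summing and using (C.1),
$$\sum_{t<T}(1+\|d_t\|)\le C(W+T)\le CW. \tag{C.2}$$

**Step 3: the errors are negligible compared with $W$.** Let $\tilde r_t=\bar Q_t-p\bar V_t$ and $\zeta_t=\sqrt{2\|z_t\|}+\|z_t\|$. The bonus in (2) is at most $\zeta_t\max_{s'}|\bar V_t(s',h+1)|$ in absolute value. By backward induction,
$$\|\bar V_t\|\le\|\bar Q_t\|\le H(1+\zeta_t)^H\|r_t\|.$$
For all $t\le T$ we have $\zeta_t\le C\log T$. Also $\|r_t\|\le T^\alpha+C\log T$, by (A.1) and Lemma 5(a). Since $\alpha<\frac12$, the norms $\|\bar Q_t\|$, $\|\tilde r_t\|$ and $\|d_t\|$ are all $o(\sqrt T)$.

The difference $\tilde r_t-r_t$ is $(\hat p_t-p)\bar V_t$ plus the bonus. For late $t$, (B.1) therefore gives $\|\tilde r_t-r_t\|\le o(1)\|r_t\|$, and Lemma 4 gives $\|r_t-d_t\|\le o(1)(1+\|d_t\|)$. Thus $\|\tilde r_t-d_t\|\le o(1)(1+\|d_t\|)$. We bound the late terms of the next sum by (C.2), and each early term by $o(\sqrt T)$:
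$$\sum_{t<T}\big(\|\tilde r_t-d_t\|+t^{-\gamma}\|d_t\|\big)\le o(1)\,W+o(T)\le o(1)\,W. \tag{C.3}$$

**Step 4: regret.** For any policy $\rho$, telescoping along a trajectory gives
$$\langle w^\rho,\tilde r_t\rangle=\bar V_t(s_{\rm init},1)+\sum_{s,a,h}w^\rho(s,a,h)\big[\bar Q_t(s,a,h)-\bar V_t(s,h)\big]. \tag{C.4}$$
The last sum vanishes for $\rho=\pi_t$. Summed over $t$, the bracket is the regret of learner $(s,h)$ against action $a$. By (3) and Step 3, this regret is at most $o(T)$. Hence $\sum_{t<T}\langle w-w^{\pi_t},\tilde r_t\rangle\le o(T)$ for every $w\in\Omega_M$.

Take the $w$ that attains $W$. Since $\|w-w^{\pi_t}\|_1\le2H$ and $\|w^{\pi_t}-w_t\|_1\le2Ht^{-\gamma}$, (C.3) gives
$$W-\sum_{t<T}\langle w_t,d_t\rangle\le\sum_{t<T}\langle w-w^{\pi_t},\tilde r_t\rangle+2H\sum_{t<T}\big(\|\tilde r_t-d_t\|+t^{-\gamma}\|d_t\|\big)\le o(1)\,W .$$
So $\sum_{t<T}\langle w_t,d_t\rangle\ge(1-o(1))W$, and (C.1) finishes the proof. $\square$

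## D CONDITIONAL SAMPLING AS EXPONENTIAL WEIGHTS

In this section we turn the collected information into a bound on posterior mass.

### D.1 The Potential

**Lemma 7 (Challenger).** *With probability $1-O(T^{-2})$,*
$$-\frac1{\eta_T}\log\int_{\mathrm{Alt}}e^{-\eta_T\Upsilon_T}\,dm\ \ge\ \sum_{t<T}\langle w_t,d_t\rangle-o(T).$$

*Proof.* Let $q_t=\nu_t^{\eta_t}(\cdot\mid\mathrm{Alt})$ and
$$F_t(\eta)=-\frac1\eta\log\int_{\mathrm{Alt}}e^{-\eta L_t}\,dm=-\log\big\|\mathbf 1_{\mathrm{Alt}}\,e^{-L_t}\big\|_{L^\eta(m)} .$$
Since $m$ is a probability measure, $F_1\ge0$, and $F_t$ is non-increasing in $\eta$ by Jensen's inequality.

Let $\bar\ell_t$ be $\ell_t$ with $\Phi$ replaced by $\max\{\Phi,e^{-t^\alpha}\}$, so that $0\le\bar\ell_t\le\ell_t$. Both $\bar\ell_t(\lambda)$ and $\ell_t(M)$ lie between $0$ and
$$\xi_t=Ct^\alpha+\sum_h(R_h^t-\mu(x_h^t))^2 .$$
Given $\mathcal H_{t-1}$, the last sum is chi-squared with $H$ degrees of freedom. Using $-\log y\ge1-y$, and $1-e^{-y}\ge y-y^2/2$ for $y\ge0$,
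$$F_{t+1}(\eta_{t+1})-F_t(\eta_t)\ge F_{t+1}(\eta_t)-F_t(\eta_t)=-\frac1{\eta_t}\log\int e^{-\eta_t\ell_t}\,dq_t\ge\int\bar\ell_t\,dq_t-\frac{\eta_t\xi_t^2}2 .$$
By (1), the left side of the lemma equals $F_T(\eta_T)-L_T(\hat M_T)$, which is at least $F_T(\eta_T)-L_T(M)$. Summing the last display shows that it is at least $\sum_{t<T}(\langle w_t,d_t\rangle+X_t)$, where
$$X_t=\int\bar\ell_t\,dq_t-\ell_t(M)-\langle w_t,d_t\rangle-\frac{\eta_t\xi_t^2}2 .$$
It remains to show that $\sum_{t<T}X_t\ge-o(T)$. Since $\eta_tt^{2\alpha}$ is bounded, $\mathbb E[|X_t|^k\mid\mathcal H_{t-1}]\le C_kt^{k\alpha}$ for every $k\ge1$.

**Conditional means.** For each $\lambda$, averaging over the reward and the next state at each visited triple gives
$$\mathbb E[\bar\ell_t(\lambda)-\ell_t(M)\mid\mathcal H_{t-1}]=\langle w_t,D^{t^\alpha}(M,\lambda)\rangle .$$
The objects $q_t$, $w_t$ and $\hat\pi_t$ are $\mathcal H_{t-1}$-measurable. When $\hat\pi_t=\pi^\star$, the challenger has conditional law $q_t$. The first three terms of $X_t$ then cancel in conditional mean, so $\mathbb E[X_t\mid\mathcal H_{t-1}]\ge-C\eta_tt^{2\alpha}$. On $\mathcal E_T$ this applies to every late $t$. By (4),
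$$\sum_{t<T}\mathbb E[X_t\mid\mathcal H_{t-1}]\ge-CT^{1/2+\alpha}-C\sum_{t<T}\eta_tt^{2\alpha}=-o(T).$$

**Fluctuations.** Let $\Delta_t=X_t-\mathbb E[X_t\mid\mathcal H_{t-1}]$. For martingale differences and $k\ge2$, the inequality of Burkholder (1973) states that $\|\sum\Delta_t\|_{L^k}\le C_k\|(\sum\Delta_t^2)^{1/2}\|_{L^k}$. With Minkowski's inequality,
$$\Big\|\sum_{t<T}\Delta_t\Big\|_{L^k}\le C_k\Big(\sum_{t<T}\|\Delta_t\|_{L^k}^2\Big)^{1/2}\le C_k'\,T^{1/2+\alpha}.$$
Choose $k$ with $k(\frac14-\frac\alpha2)\ge2$. By Markov's inequality, $|\sum_{t<T}\Delta_t|\le T^{3/4+\alpha/2}=o(T)$ with probability $1-O(T^{-2})$. $\square$

### D.2 Proof of Proposition 3

Work on the intersection of $\mathcal E_T$ with the event of Lemma 7. There $\hat\pi_T=\pi^\star$, and Lemmas 6 and 7 give
$$\int_{\mathrm{Alt}}e^{-\eta_T\Upsilon_T}\,dm\le\exp\{-\eta_TT(\Gamma_M-o(1))\}.$$
It remains to bound the normalizing constant. For $\varepsilon>0$, the set $O_\varepsilon=\{\lambda\in\mathbf M^+:\|D(\lambda)\|<\varepsilon\}$ is open and contains $M$, so $m(O_\varepsilon)>0$. By (1), (B.1) and Lemma 4, $\Upsilon_T\le HT(\varepsilon+o(1))$ on $O_\varepsilon$. Hence
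$$-\frac1{\eta_TT}\log\int_{\mathbf M}e^{-\eta_T\Upsilon_T}\,dm\le H\varepsilon+o(1)-\frac{\log m(O_\varepsilon)}{\eta_TT}.$$
Since $\eta_TT\to\infty$ and $\varepsilon$ is arbitrary, the left side is at most a deterministic $o(1)$. Dividing the two integrals proves the proposition. $\square$

## E POSTERIOR CONTRACTION

In this section we show that the contraction rate does not depend on the temperature. The arguments concern a single sample path, and the $o(1)$ terms may depend on it.

### E.1 A Laplace Principle

**Lemma 8 (Laplace principle).** *Under any adaptive algorithm, the following holds with probability one. If $n_t/t\to w$ along a sequence of times, then $w\in\Omega_M$. Moreover, along that sequence, for any positive $(\kappa_t)$ with $t\kappa_t\to\infty$,*
$$-\frac1{t\kappa_t}\log\nu_t^{\kappa_t}(\mathrm{Alt})\to G(w).$$

*Proof.* The martingale $n_t-\sum_{k<t}w_k$ has bounded increments, so it is $o(t)$ almost surely. As $\Omega_M$ is compact and convex, $w\in\Omega_M$. By the strong law of large numbers, almost surely $\hat\mu_t$ stays bounded, and $\mathrm{err}_x(\hat M_t)\to0$ at every $x$ visited infinitely often.

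Consider the terms $\frac{n_t(x)}tD_x^\infty(\hat M_t,\lambda)$ of $\Upsilon_t(\lambda)/t$, for $\lambda\in\mathbf M^+$. If $w(x)>0$, Lemma 4 shows that the term differs from $w(x)D_x(\lambda)$ by at most $o(1)(1+D_x(\lambda))$, uniformly in $\lambda$. If $w(x)=0$, the term is nonnegative. It tends to zero locally uniformly, because $\log\Phi(\cdot|x)$ is locally bounded on the support of $p(\cdot|x)$. Therefore
$$\Upsilon_t/t\ge(1-o(1))\langle w,D\rangle-o(1)\ \text{ on }\mathbf M^+,\qquad\Upsilon_t/t\to\langle w,D\rangle\ \text{ locally uniformly}.$$

Let $O\subseteq\mathbf M^+$ be open and nonempty. The first relation bounds $e^{-\kappa_t\Upsilon_t}$ from above on all of $O$. The second bounds it from below on a small neighborhood of any point of $O$, and that neighborhood has positive prior mass. Since $D$ is continuous and $t\kappa_t\to\infty$,
$$-\frac1{t\kappa_t}\log\int_Oe^{-\kappa_t\Upsilon_t}\,dm\to\inf_{\lambda\in O}\langle w,D(\lambda)\rangle .$$
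The limit is $G(w)$ for $O=\mathrm{Alt}$. It is $0$ for $O=\mathbf M^+$, because $D(M)=0$. Subtracting gives the claim. $\square$

### E.2 Proof of Theorem 1

Every sequence of times tending to infinity has a subsequence along which $n_t/t$ converges to some $w$. Along it, Lemma 8 with $\kappa_t=1$ gives
$$-\tfrac1t\log\nu_t(\mathrm{Alt})\to G(w)\le\Gamma_M .$$
The set in the theorem differs from $\mathrm{Alt}$ by a null set, so this proves the claim for an arbitrary algorithm.

Under PIPS, the Borel–Cantelli lemma shows that the bound of Proposition 3 holds for all large $T$, almost surely. Lemma 8 with $\kappa_t=\eta_t$ then gives $G(w)\ge\Gamma_M$. So every such subsequence has limit $\Gamma_M$, and the whole sequence converges to $\Gamma_M$. $\square$

## F SAMPLE COMPLEXITY

*Proof of Theorem 2.* Fix $\varepsilon\in(0,\Gamma_M/3)$. Call episode $t$ *bad* if $J_t\le\exp\{\eta_tt(\Gamma_M-2\varepsilon)\}$. Let $Y$ be the total number of bad episodes. It does not depend on $\delta$.

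By Proposition 3, the $\mathcal H_{t-1}$-measurable event
$$\big\{\hat\pi_t=\pi^\star,\ \ \nu_t^{\eta_t}(\mathrm{Alt})\le e^{-\eta_tt(\Gamma_M-\varepsilon)}\big\}$$
has probability $1-O(t^{-2})$. On this event, a union bound over the draws shows that $t$ is bad with conditional probability at most $e^{-\varepsilon\eta_tt}$. This is summable by (4), so $\mathbb E[Y]<\infty$.

Let $t_\delta=(1+\varepsilon)\log(1/\delta)/(\Gamma_M-3\varepsilon)$. For small $\delta$ and $t\ge t_\delta$, condition (5) gives $\log B(t,\delta)\le\eta_tt(\Gamma_M-2\varepsilon)$. So every episode with $t_\delta\le t<\tau_\delta$ is bad, and
$$\tau_\delta\le\frac{1+\varepsilon}{\Gamma_M-3\varepsilon}\log\frac1\delta+1+Y .$$
Divide by $\log(1/\delta)$, either pathwise or after taking expectations. Letting $\delta\to0$, and then $\varepsilon\to0$ along a sequence, proves both claims. $\square$

## G THE ROLE OF THE HYPOTHESES

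This section supports the comparison in Section 4. The proofs above do not use it.

**The Prescribed Budget Satisfies (5).** KJ take $B(t,\delta)\le Ce^{\eta_t\beta(t,\delta)}\log(t/\delta)$ with $\beta(t,\delta)=\log(1/\delta)+O(\log2t)$. Apply $\log y\le ay-\log a$ with $y=\log(t/\delta)$ and $a=\varepsilon\eta_t/2$. This gives
$$\eta_t^{-1}\log B(t,\delta)\le(1+\tfrac\varepsilon2)\log\tfrac1\delta+O(\log2t)+\eta_t^{-1}\log\frac{2C}{\varepsilon\eta_t}.$$
The last two terms do not depend on $\delta$, and they are $o(t)$ by (4). Their sum is thus at most $\varepsilon t+C_\varepsilon$, and $C_\varepsilon\le\frac\varepsilon2\log(1/\delta)$ for small $\delta$.

**A Condition for Each Fixed $t$ Is Not Enough.** Since $J_t$ is almost surely finite, there are constants $B(t)\ge1$ with $\Pr(J_t>B(t))\le2^{-t-1}$. The budget $B(t,\delta)=B(t)$ satisfies $\log B(t,\delta)/(\eta_t\log\frac1\delta)\to0$ for each $t$. Yet $\Pr(\tau_\delta=\infty)\ge\frac12$.

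**The Rate $\eta_t$ Needs a Lower Bound.** Take $S=H=1$, $A=2$, $\mu=(\frac34,\frac12)$ and $\eta_t=t^{-2}$. Lemma 5 does not involve $\eta_t$, so $\hat\mu_t\to\mu$ almost surely. Since $\eta_t\Upsilon_t\to0$ uniformly, the law of the challenger tends to the uniform law on $\{\theta_1<\theta_2\}$. Under that law, the two coordinates have means $\frac13$ and $\frac23$ and equal variances.

Here $\bar Q_t=r_t$, and the conditional mean of $r_t(1)-r_t(2)$ tends to $\frac12[(\frac5{12})^2-(\frac16)^2]>0$. By (3) and the martingale strong law, $n_t/t\to(1,0)$. Lemma 8 then gives the contraction rate $G(1,0)=0<\Gamma_M$.

**Reachability Cannot Be Dropped.** Property (P2) follows from Assumption 1, and the posterior cannot contract without it. Suppose that some state is unreachable at a stage $h\ge2$. The posterior at that state remains the prior, so it is invariant under permutations of the actions there. A posterior draw almost surely has positive transitions and no ties. Hence any fixed policy is suboptimal with posterior probability at least $1-1/A$, at all times and under any algorithm.
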